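# Lazy Sandwich Approximation of Multivariate Convex Functions with an Application to Exact Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

Let $h$ be a convex function of $d\ge2$ variables which may be nonsmooth, may take the value $+\infty$, and is accessible only through evaluations. We determine how many evaluations are needed to draw $N$ independent points exactly from the density proportional to $e^{-h}$. For fixed $d$, and for functions satisfying fixed, known normalization bounds, the optimal worst-case expected number has order $(N\log N)^{1/3}$ if $d=2$ and $N^{(d-1)/(d+1)}$ if $d\ge3$. This is smaller by a power of $N$ than the cost of rejection sampling from a sandwich of tangent planes and chords. The algorithm asks only questions of the form "is $h(x)\le y$?". The lower bounds remain valid if derivatives are available and the sample need only be approximate. Only evaluations are counted, not arithmetic operations.

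## 1. INTRODUCTION

A convex function which is expensive to evaluate is often replaced by a piecewise linear lower bound $l$ and upper bound $u$. Burkard, Hamacher, and Rote [3] showed that in one variable the gap $u-l$ can be made to decrease quadratically with the number of evaluations, without any smoothness; see also Rote [16]. Their motivating example is the value function of a parametric linear program, where each evaluation is an optimization problem.

Random variate generation is an application in which such a sandwich yields exact answers. To sample from the density proportional to $e^{-h}$, one proposes points under the graph of $e^{-l}$, accepts those under the graph of $e^{-u}$ at once, and evaluates $h$ for the others. This is the principle of the adaptive rejection method of Gilks and Wild [10] and of its multivariate relatives; see Devroye [7] and Hörmann, Leydold, and Derflinger [11]. The quadratic convergence rate limits its efficiency. For $h(x)=|x|^2/2$, any $M$ tangent planes leave a gap of order at least $M^{-2/d}$ on half of the unit ball. Drawing $N$ points then takes at least of the order of $M+NM^{-2/d}$ evaluations, which is $N^{d/(d+2)}$ at best.

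Related complexity questions have been studied. Achddou et al. [1] give nearly matching bounds for Hölder densities within the class of adaptive rejection methods. Chewi et al. [5, 6] determine how the cost of one approximate sample depends on the condition number of a smooth, strongly convex $h$ in fixed dimension. We ask for the cost of many exact samples from a general multivariate log-concave density, with no restriction on the method.

Some information about location and scale must be given. Let $B$ be the Euclidean unit ball. For $R\ge2$ let $\mathcal H(d,R)$ consist of the lower semicontinuous convex functions $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with

$$h(x)\le1\quad(x\in B),\qquad h(x)\ge |x|/R-R\quad(x\in\mathbb R^d).\tag{1}$$

Every log-concave density has an affine image of this form with $R=2d$: normalize $\min h=0$ and use John's theorem to arrange $B\subseteq\{h\le1\}\subseteq dB$. Neither the domain of $h$ nor the integral of $e^{-h}$ is known to the algorithm. We show that, for fixed $d\ge2$ and $R$, the optimal worst-case expected number of evaluations on $\mathcal H(d,R)$ has the order

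$$q_d(N)=\begin{cases}(N\log N)^{1/3},&d=2,\\ N^{(d-1)/(d+1)},&d\ge3.\end{cases}\tag{2}$$

The upper bound is Theorem 4.4 and the lower bound is Theorem 5.2. In the plane the exponent thus drops from $1/2$ to $1/3$. For $d\ge3$, arbitrary log-concave densities are no harder than uniform distributions on convex bodies.

The algorithm does not decide for each point whether it lies under the graph of $e^{-h}$. It carries a whole random configuration through successively finer approximations of $h$. In most cells the configuration can be left unchanged, and this can be decided before the cell has been computed. The cells are anisotropic and depend on $h$. They form a tree, like the bisection tree of [3], of which only a small random part is constructed.

Several ingredients are known. Lemma 2.1 is a version for functions of the coverings by Macbeath regions of Arya, da Fonseca, and Mount [2]. Our proof of it combines Dudley's construction [8] with Caffarelli's centered sections [4]. The change of configuration is the usual maximal coupling. Deciding a random event from coarse bounds whenever possible is familiar from [7] and from Nacu and Peres [15]. Dyadic layers near the boundary occur in the entropy estimates of Gao and Wellner [9] and Kim and Samworth [12], and perturbations on caps occur in the lower bounds of [12]. Up to logarithms, $q_d(N)/N$ is the minimax squared Hellinger risk of log-concave density estimation [12, 13].

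Section 2 develops the multivariate sandwich algorithm. Section 3 treats sampling on a cell where $h$ is bounded, and Section 4 treats the general case. Lower bounds follow in Section 5, and open questions in Section 6.

## 2. A SANDWICH ALGORITHM IN SEVERAL VARIABLES

### 2.1. Preliminaries

A *comparison* is a question "is $h(x)\le y$?". Algorithms may compute with real numbers and draw from explicitly known distributions at no cost. The constants in $O(\cdot)$, and the positive constants $c$ and $C$, may depend on the dimension, and on $R$ and $\eta$ where these occur.

In this section the dimension is $k\ge1$, since we need both $k=d$ and $k=d-1$. Put $Q=[-1,1]^k$. A *cell* $P$ is an image of $Q$ under an invertible affine map, and $\lambda P$ is its dilate about its center. We call $f$ *$a$-flat on $P$* if $f$ is convex on $2P$ and there is an affine function $\ell$ with

$$\ell\le f\le\ell+a\qquad\text{on }2P.$$

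When an algorithm is given or returns a flat cell, $\ell$ and $a$ are included. In coordinates in which $P=Q$, convexity makes $f-\ell$ Lipschitz on $P$ with constant $a$ in the maximum norm. This is the reason for doubling the cell.

### 2.2. The Algorithm and Its Convergence Rate

We use the following covering lemma, whose proof is postponed to the end of the section.

LEMMA 2.1: Let $f:2Q\to[0,1]$ be convex, $S\subseteq\frac54Q$, and $0<t\le1$. Then $S$ can be covered by $O(t^{-k/2})$ cells $P$ with centers in $S$ and $\operatorname{diam}(2P)\le\sqrt t/8$, on each of which $f$ is $t$-flat.

Suppose now that $f:2Q\to[0,1]$ is convex but unknown. Put $t_i=4^{-i}$ and $Q_i=(1+2^{-i-2})Q$. At stage $i$ the algorithm holds a cover of $Q_i$ by $O(t_i^{-k/2})$ cells on which $f$ is $t_i$-flat. At stage 0 a fixed family of small cubes will do. The next stage is obtained as follows.

1. In each cell $P$, take a grid of mesh $1/50$ in the coordinates in which $P=Q$. At each grid point, use six comparisons to locate $f$ in an interval of length $t_i/64$.
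2. Choose a convex function $g:2Q\to[0,1]$ which agrees with all answers received so far.
3. Apply Lemma 2.1 to $g$, with $S=Q_{i+1}$ and tolerance $t_{i+1}/3$.

All choices are made by fixed rules that depend only on the answers.

The algorithm would have run in the same way on $g$. By induction, $g$ is therefore $t_i$-flat on the old cells, with the same affine functions as $f$. The Lipschitz bound gives

$$|f-g|\le t_i/64+2t_i/100<t_{i+1}/3\qquad\text{on }Q_i.$$

By the diameter bound, the doubles of the new cells lie in $Q_i$. Hence $f$ is $t_{i+1}$-flat on the new cells.

To reach a tolerance $t$, stop at the first $i\ge1$ with $t_i\le t$. The numbers of comparisons form a geometric series. Applying this to $(f-\ell)/a$ in the coordinates of an arbitrary flat cell, we obtain the following theorem.

THEOREM 2.2: There is a constant $A=A(k)\ge1$ with the following property. Given a cell $P$ on which $f$ is $a$-flat, and $0<t\le1$, a deterministic algorithm makes at most $At^{-k/2}$ comparisons and returns at most $At^{-k/2}$ cells covering $P$. Each has volume at most $t^{k/2}\operatorname{vol}P$, and $f$ is $at$-flat on each.

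PROOF (of Lemma 2.1): It suffices to obtain flatness $O(t)$ and diameter $O(\sqrt t)$, since $t$ can then be replaced by a small multiple of itself. Extend the restriction of $f$ to $\frac32Q$ to a convex function on $\mathbb R^k$ with Lipschitz constant $O(1)$. The final doubled cells will lie in $\frac32Q$, where nothing has changed. Put $g(x)=f(x)+|x|^2/2$.

For $x\in S$ choose a slope $p=p(x)$ and write

$$G_x(y)=g(x+y)-g(x)-p\cdot y,\qquad Z_x=\{y:G_x(y)\le t\}.$$

We take $p$ to minimize $\int(t-G_x(y))_+\,dy$. This function of $p$ is finite and coercive, and its gradient is $\int_{Z_x}y\,dy$. Thus the convex body $Z_x$ has centroid 0, and Minkowski's theorem on centroids gives $-Z_x\subseteq kZ_x$. Since $G_x(0)=0$, we obtain

$$G_x\ge-kt,\qquad\{G_x\le\lambda t\}\subseteq\lambda Z_x\ \ (\lambda\ge1),\qquad Z_x\subseteq k\sqrt{2t}\,B.\tag{3}$$

The first assertion follows from $0\le G_x(y)+kG_x(-y/k)$ for $y\in Z_x$. The second is convexity. The third follows from $|y/k|^2\le G_x(y/k)+G_x(-y/k)\le2t$ for $y\in Z_x$. Taking $y=p/|p|$ in the first assertion also gives $|p|=O(1)$.

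Divide $S$ into $O(t^{-k/2})$ classes according to the grid cube of diameter $\sqrt t$ which contains $x+p(x)$. Let $x,x'$ be in the same class, with slopes $p,p'$, and put $w=x'-x$. As in [3], the error is governed by the product of a length and a difference of slopes:

$$G_x(w)+G_{x'}(-w)=(p'-p)\cdot w\le\tfrac14|w+p'-p|^2\le t.$$

By (3), both summands are at most $(k+1)t$. Hence $w\in(k+1)Z_x$ and $-w\in(k+1)Z_{x'}$.

Next we use the identity

$$G_{x'}(y-w)=G_x(y)+G_{x'}(-w)+(p-p')\cdot y.$$

For $y\in Z_x$ it gives $(p-p')\cdot y\ge-2(k+1)t$. Applying this to $-y/k$ gives $(p-p')\cdot y\le2k(k+1)t$. The identity now yields $G_{x'}(y-w)=O(t)$. Together with (3) and $w\in k(k+1)Z_{x'}$, this shows that $Z_x\subseteq CZ_{x'}$.

Fix a representative $x$ of the class. By John's theorem there is a cell $Y$ centered at 0 such that $Z_x\subseteq CY$ and $2Y\subseteq Z_{x'}$ for every $x'$ in the class. Choose a maximal set of points of the class whose pairwise differences lie outside $Y$. The class lies in $x+(k+1)Z_x$, so a volume comparison shows that there are $O(1)$ such points $x'$. The cells $x'+Y$ cover the class. On $2Y$ we have $-kt\le G_{x'}\le t$ and $|y|^2=O(t)$. Thus $f$ is $O(t)$-flat on $x'+Y$. ∎

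## 3. LAZY REFINEMENT: SAMPLING ON A CELL

### 3.1. Poisson Processes

We shall generate a Poisson process with intensity $\nu e^{-h}$, where $\nu>0$ is given. This suffices for our purpose. If the total mass is at least $8N$, Chebyshev's inequality shows that a run produces at least $N$ points with probability at least $1/2$. Repeat until this happens, and output $N$ of the points of that run, chosen and ordered at random. They are independent with density proportional to $e^{-h}$, and the expected cost is at most twice that of one run.

We use the following standard facts [14]. Poisson processes on disjoint sets may be generated independently and united. If $X$ is Poisson with integrable intensity $\lambda$ and $\xi$ is bounded, then

$$\mathbb E\exp\sum_{x\in X}\xi(x)=\exp\int(e^\xi-1)\lambda.\tag{4}$$

The Poisson law with intensity $e^\xi\lambda$ has the density

$$\Lambda(X)=\exp\Big(\sum_{x\in X}\xi(x)-\int(e^\xi-1)\lambda\Big)\tag{5}$$

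with respect to the law of $X$. To pass from the old law to the new one, keep $X$ with probability $\min(1,\Lambda(X))$. Otherwise replace it by a sample whose density with respect to the old law is proportional to $(\Lambda-1)_+$. The result has density $\min(1,\Lambda)+(\Lambda-1)_+=\Lambda$.

### 3.2. The Refinement Tree

Let $h$ be $\delta$-flat on a cell $P\subset\mathbb R^d$ with affine function $\ell$, where $0<\delta\le1$. Let $W\subseteq P$ be a known Borel set such that

$$\lambda_0:=\nu e^{-\ell}\le\frac{3\delta^{-2}}{\operatorname{vol}P}\qquad\text{on }W.\tag{6}$$

Thus $W$ may contain about $\delta^{-2}$ points, and rejection sampling would examine about $\delta^{-1}$ of them.

Fix a small constant $\theta\in(0,1)$, to be chosen later, and put

$$b=\lfloor A\theta^{-d/2}\rfloor,\qquad\delta_i=\delta\theta^i,\qquad m_i=\delta^{-2}\theta^{id/2}.$$

Let $J$ be the first index with $m_J\le1$.

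We define a tree of height $J$ with root $(P,\ell,W)$. A node $v$ at level $i$ consists of a cell $P_v$ on which $h$ is $\delta_i$-flat, its affine function $\ell_v$, and a set $W_v\subseteq P_v$. Its children come from Theorem 2.2 with $t=\theta$. By repeating cells we make their number exactly $b$. Each point of $W_v$ is assigned to the first child whose cell contains it.

The sets $W_v$ at level $i$ partition $W$, and each has volume at most $\theta^{id/2}\operatorname{vol}P$. Define $\lambda_i=\nu e^{-\ell_v}$ on $W_v$. A node at level $i$ has an *address* in $\{1,\dots,b\}^i$. It can be computed with at most $ib$ comparisons from its address, or from a point of $W_v$.

Call a node, together with its ancestors, *conceivable* if it arises from some convex function that is $\delta$-flat on $P$ with the affine function $\ell$. Each refinement has at most $2^b$ outcomes. Hence there are at most $(b2^b)^i$ conceivable nodes at level $i$, and they can be listed without comparisons.

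Let $w$ be a conceivable node at level $i+1$ with parent $v$. Put $\xi_w=(\ell_v-\ell_w)\mathbf 1_{W_w}$, and let $\Lambda_w$ be the density (5) for $\xi=\xi_w$ and $\lambda=\nu e^{-\ell_v}\mathbf 1_{W_w}$. Flatness and (6) give

$$|\xi_w|\le\delta_i,\qquad|\ell_v-\ell|\le\delta\ \text{ on }W_w,\qquad\int_{W_w}\lambda_0\le3m_i.\tag{7}$$

The algorithm starts with a Poisson process $X_0$ of intensity $\lambda_0$ on $W$. For $i=0,\dots,J-1$ it obtains $X_{i+1}$ from $X_i$ as follows.

1. Compute $\pi_i=\max_w(1-\Lambda_w(X_i))_+$, where $w$ ranges over all conceivable nodes at level $i+1$.
2. For each address at level $i+1$, draw an independent uniform number $U\in[0,1]$. If $U\ge\pi_i$, do nothing.
3. If $U<\pi_i$, compute the actual node $w$ with that address. If $U<1-\Lambda_w(X_i)$, replace the points in $W_w$ as described after (5).

Finally, each $x\in X_J$ receives an independent standard exponential variable $E$. If $E\ge\delta_J$, keep $x$. Otherwise compute the leaf $w$ with $x\in W_w$, and keep $x$ if and only if $h(x)\le\ell_w(x)+E$.

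Every actual node is conceivable, so step 2 never omits a replacement. The outcome is therefore the same as if the coupling of Section 3.1 had been performed independently on every actual set $W_w$. By induction, $X_i$ is Poisson with intensity $\lambda_i$. Since $\ell_w\le h\le\ell_w+\delta_J$, the final step keeps $x$ with probability $e^{\ell_w(x)-h(x)}$. The output is thus exactly Poisson with intensity $\nu e^{-h}$ on $W$.

### 3.3. The Expected Number of Comparisons

Fix $i<J$, so that $1<m_i\le\delta^{-2}$. For a conceivable node $w$ at level $i+1$ put

$$Y_w=\sum_{x\in X_i}\xi_w(x)-\int\xi_w\lambda_i,$$

where $\lambda_i$ is the actual intensity of $X_i$. Then

$$\log\Lambda_w(X_i)=Y_w-\int_{W_w}\Big[(e^{\xi_w}-1-\xi_w)\,\nu e^{-\ell_v}+\xi_w\,(\nu e^{-\ell_v}-\lambda_i)\Big].$$

On $W_w$, both $\nu e^{-\ell_v}$ and $\lambda_i$ lie between $e^{-\delta}\lambda_0$ and $e^\delta\lambda_0$. By (7), the integral is $O(\delta_i\delta m_i)=O(\delta_i\sqrt{m_i})$.

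Take $s=1/(\delta_i\sqrt{m_i})$, so that $|s\xi_w|\le1$. From (4) and the inequality $e^y-1-y\le y^2$ for $|y|\le1$ we get

$$\mathbb Ee^{\pm sY_w}\le\exp\Big(s^2\int\xi_w^2\lambda_i\Big)\le e^9.$$

Summing over the conceivable nodes and applying Jensen's inequality gives

$$\mathbb E\max_w|Y_w|\le s^{-1}\big(9+\log2+(i+1)\log(b2^b)\big).$$

As $(1-\Lambda)_+\le|\log\Lambda|$, it follows that

$$\mathbb E\pi_i=O\big((i+1)\delta_i\sqrt{m_i}\big)=O\big((i+1)\theta^{i(1+d/4)}\big),$$

with constants depending on $\theta$.

There are $b^{i+1}$ addresses. Each is inspected with probability $\mathbb E\pi_i$, at a cost of at most $(i+1)b$. The final step has expected cost at most $9\delta^{-2}\delta_J(Jb+1)$. This is $O((J+1)\theta^{J(1-d/4)})$, because $m_J\le1$. The total expected cost is therefore

$$O\Big(\sum_{i=0}^J(i+1)^2\big(A\theta^{1-d/4}\big)^i\Big).$$

For $d\le3$, choose $\theta$ with $A\theta^{1-d/4}\le1/2$. For $d\ge4$ and $\eta>0$, choose $\theta$ with $2A\le\theta^{-\eta}$. The sum is then $O(\theta^{-J(d/4-1+\eta)})$, and $\theta^{-J}\le\theta^{-1}\delta^{-4/d}$. We have proved:

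LEMMA 3.1: If $h$ is $\delta$-flat on $P$, $0<\delta\le1$, and (6) holds, then the Poisson process with intensity $\nu e^{-h}$ on $W$ can be generated with an expected number of comparisons which is $O(1)$ for $d\le3$, and $O(\delta^{4/d-1-\eta})$ for $d\ge4$ and any fixed $\eta>0$.

Now let $h$ be $a$-flat on $P$, with any $a>0$. Suppose that $\nu e^{-h}\le n/\operatorname{vol}P$ on a known Borel set $W\subseteq P$, where $n\ge1$ is known. Apply Theorem 2.2 with

$$t=\min\{1,\ 1/a,\ (na^2)^{-2/(d+4)}\},$$

and distribute $W$ among the $O(t^{-d/2})$ resulting cells. On these, $h$ is $\delta$-flat with $\delta=at\le1$. Since $nt^{d/2}\le\delta^{-2}$, each of them satisfies (6). If $a\ge1$, then moreover $\delta\ge n^{-2/(d+4)}$. Using Lemma 3.1 on every cell, we obtain:

THEOREM 3.2: Under the assumptions of the preceding paragraph, the Poisson process with intensity $\nu e^{-h}$ on $W$ can be generated with an expected number of comparisons which is

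$$O\big(1+a^{d/2}+(na^2)^{d/(d+4)}\big)\quad\text{if }d\le3,$$

$$O\big(a^{d/2}n^{1-2/d+\eta}\big)\quad\text{if }d\ge4,\ a\ge1,\text{ and }\eta>0\text{ is fixed}.$$

## 4. APPLICATION TO GENERAL LOG-CONCAVE DENSITIES

We treat the level sets of $h$ one at a time. Sections 4.1–4.3 prove the following statement.

LEMMA 4.1: Let $d\ge2$ and $\rho,n\ge2$. Let $K=\{h\le y\}$ be a closed level set with $B\subseteq K\subseteq\rho B$ and $|h|\le\rho$ on $K$. One can deterministically find a Borel set $K^+\supseteq K$ with the following property. For any given Borel set $W\subseteq K^+$ on which $\nu e^{-h}\le n$, the Poisson process with intensity $\nu e^{-h}$ on $W$ can be generated. The expected number of comparisons for both tasks is $O(\rho^Cq_d(n))$.

### 4.1. Decomposition of a Level Set

Let $D=[-r,r]^{d-1}$ with $r=1/(8\sqrt{d-1})$. For a unit vector $e$, use orthonormal coordinates $(z,s)$ with $s$ in the direction $e$. As $e$ runs through an $(r/\rho)$-net of the sphere, the $O(\rho^{d-1})$ half-cylinders $\{z\in D,\ s\ge0\}$ cover $\rho B$. It is enough to treat one of them. Whenever pieces overlap, we assign each point to the first piece containing it.

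On $4D$ the function $\varphi(z)=\max\{s:(z,s)\in K\}$ is concave with values in $[1/2,\rho]$. The set $K$ contains all $(z,s)$ with $z\in4D$ and $-1/2\le s\le\varphi(z)$. A comparison for $-\varphi$ takes at most one comparison for $h$.

Let $\varepsilon$ be the largest power of 2 not exceeding $n^{-2/(d+1)}/32$. Theorem 2.2 with $k=d-1$ determines $\varphi$ on $2D$ to within $\varepsilon$. Its cost is

$$O\big((\rho/\varepsilon)^{(d-1)/2}\big)=O\big(\rho^Cn^{(d-1)/(d+1)}\big).$$

Take a concave function $4D\to[0,\rho]$ consistent with the answers, smooth it with error at most $\varepsilon$, and subtract $2\varepsilon$. This gives a known smooth concave function $\psi$ on $2D$ with

$$3/8\le\psi\le\varphi\le\psi+4\varepsilon,\qquad|\nabla\psi|=O(\rho).$$

The contribution of this half-cylinder to $K^+$ is $\{z\in D,\ 0\le s\le\psi(z)+4\varepsilon\}$. We divide it according to the *depth* $u=\psi(z)-s$.

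- The *rim* $u\le\varepsilon$ has volume $O(\varepsilon)$. On its intersection with $W$ we generate a process of intensity $n$ and thin it, using one comparison per point. The expected cost is $O(n\varepsilon)=O(n^{(d-1)/(d+1)})$.
- The *core* $u\ge1/8$ has distance at least $c/\rho$ from the complement of $K$. We cover it by $O(\rho^C)$ cubes of volume at most 1 whose doubles lie in $K$.
- The rest is covered by the *layers* $t\le u\le2t$, for $t=\varepsilon,2\varepsilon,\dots,1/16$.

To cover layer $t$, we cover $D$ by $(d-1)$-dimensional *base cells* $I$ with $2I\subseteq2D$. Each comes with an affine function $\ell_I$ such that $|\psi-\ell_I|\le t/16$ on $2I$. Over $I$ we place the nine cells

$$P=\{(z,s):z\in I,\ |\ell_I(z)-s-\tau|\le t/16\},\qquad\tau=t,\tfrac98t,\dots,2t.\tag{8}$$

These cover the part of the layer over $I$. On $2P$ the depth lies in $[3t/4,9t/4]$, so $2P\subseteq K$.

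On all the cubes and cells just described, $h$ is $2\rho$-flat with the constant function $-\rho$. Theorem 3.2 applies to each of them with the parameter $n_P=\max(1,n\operatorname{vol}P)$.

### 4.2. Three or More Variables

For $d\ge3$, Theorem 3.2 gives the cost $O(\rho^Cn_P^\beta)$ with an exponent

$$\beta<\frac{d-1}{d+1}.$$

Indeed, we can take $\beta=3/7$ for $d=3$, and $\beta=1-2/d+\eta$ with small $\eta$ for $d\ge4$. This settles the core.

For layer $t$ we obtain the base cells from Lemma 2.1, applied to the known function $1-\psi/\rho$ with tolerance $t/(16\rho)$. There are $O(\rho^Ct^{-(d-1)/2})$ of them. Each cell (8) has volume at most $t^{(d+1)/2}$, so $n_P=O((t/\varepsilon)^{(d+1)/2})$. The cost of all layers is

$$O\Big(\rho^C\varepsilon^{-(d-1)/2}\sum_t(t/\varepsilon)^{(\beta(d+1)-(d-1))/2}\Big)=O\big(\rho^Cn^{(d-1)/(d+1)}\big),$$

since the exponent in the sum is negative. This proves Lemma 4.1 for $d\ge3$.

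### 4.3. Two Variables

For $d=2$ the same calculation would give $n^{1/3}$ for each layer, and $n^{1/3}\log n$ in total. We improve this by showing that a bounded convex function cannot be far from affine on the cells of all layers at once.

Here the base cells come from interval bisection of $D=[-1/8,1/8]$. For an interval $I$, let $\Delta(I)$ be the decrease of $\psi'$ on $I$. Call a dyadic subinterval $I$ of $D$ *good* if

$$|I|\le\sqrt t/8\qquad\text{and}\qquad|I|\,\Delta(4I)\le t/32.$$

The first condition implies $4I\subseteq\frac32D$. We use the maximal good intervals, which partition $D$, and let $\ell_I$ be the tangent of $\psi$ at the midpoint of $I$. On $3I$ we have

$$|\psi-\ell_I|\le t/16,\qquad|\psi'-\ell_I'|\le t/|I|.\tag{9}$$

In particular, the depth lies in $[3t/4,9t/4]$ even on the tripled cells $3P$.

For a cell $P$ of the form (8), let $t_P$ be its layer, $w_P$ the length of its base, and $\omega_P$ the least $a$ for which $h$ is $a$-flat on $P$. We need two lemmas, which are proved below.

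LEMMA 4.2: For each $t$, the triples $3I$ of the maximal good intervals have bounded overlap, and $\sum_It/|I|=O(\rho)$. The number of these intervals is $O(\sqrt{\rho/t})$.

LEMMA 4.3: Summed over the cells of all layers,

$$\sum_P(w_Pt_P\omega_P^2)^{1/3}=O\big(\rho^2(\log n)^{1/3}\big).$$

The algorithm first estimates $\omega_P$. Put $\gamma=n_P^{-1/2}$. With $O(\log(\rho n_P))$ comparisons, find the values of $h$ at the center and the four vertices of $2P$ to within $\gamma$. Fit an affine function $\ell$ to these five estimates with least maximal error $\kappa$. Then $\kappa\le\omega_P+\gamma$.

Convexity gives $h-\ell\le\kappa+\gamma$ on $2P$. Reflection in the center then gives $h-\ell\ge-3(\kappa+\gamma)$. We therefore know that $h$ is $a$-flat on $P$ with $a=4(\kappa+\gamma)\le4\omega_P+8\gamma$. Since $\omega_P\le2\rho$, Theorem 3.2 bounds the entire cost of $P$ by

$$O\big(\rho+\log n_P+(nw_Pt_P\omega_P^2)^{1/3}\big).$$

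We have $n_P=O((t_P/\varepsilon)^{3/2})$. By Lemma 4.2, the first two terms therefore sum to

$$O\Big(\rho^2\sum_tt^{-1/2}\big(1+\log(t/\varepsilon)\big)\Big)=O(\rho^2n^{1/3}).$$

By Lemma 4.3, the last terms sum to $O(\rho^2(n\log n)^{1/3})$. The core costs $O(\rho^Cn^{1/3})$. This proves Lemma 4.1 for $d=2$, subject to the two lemmas.

PROOF (of Lemma 4.2): Write $I^+$ for the dyadic parent of $I$. Suppose that $I$ and $I'$ are maximal good intervals, that $3I$ meets $3I'$, and that $|I'|\le|I|/16$. Then $4(I')^+\subseteq4I$, so $(I')^+$ is good, a contradiction. Intervals whose triples meet thus have comparable lengths, and the overlap is bounded.

The intervals with $|I|>\sqrt t/16$ contribute $O(1)$ to $\sum t/|I|$. For every other interval the parent violates the second condition, so $t/|I|<64\,\Delta(4I^+)$. Go through these intervals in order of increasing length, and select $I$ if $4I^+$ is disjoint from the corresponding sets selected before.

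Charge each $I$ to a selected interval $I_*$ such that $|I_*|\le|I|$ and $4I^+$ meets $4I_*^+$. For each dyadic length, only $O(1)$ intervals are charged to $I_*$. Their total contribution is $O(t/|I_*|)=O(\Delta(4I_*^+))$. By disjointness these terms sum to $O(\rho)$. The bound on the number of intervals follows from the Cauchy–Schwarz inequality and $\sum|I|=1/4$. ∎

PROOF (of Lemma 4.3): The region $\{z\in2D,\ \varepsilon/2\le u\le1/4\}$ is a compact subset of the interior of $K$. By mollification and passage to the limit, we may assume that $h$ is smooth near it. Put

$$H(z,u)=h(z,\psi(z)-u),\qquad T=(1,\psi')\,\nabla^2h\,(1,\psi')^{\mathsf T}.$$

Then $T\ge0$, $H_{uu}\ge0$, and $T=H_{zz}+H_u\psi''$.

Let $\chi$ be a fixed smooth nonnegative function which equals 1 on $\frac32D$ and is supported in the interior of $2D$. Integration over the region above gives

$$\iint\chi T=\iint\chi''H+\int\chi\psi''\big[H(z,1/4)-H(z,\varepsilon/2)\big]\,dz=O(\rho^2).$$

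Since $H(z,\cdot)$ is convex and bounded by $\rho$ in absolute value, we have $u|H_u|\le6\rho$ at $u=3\varepsilon/4$ and at $u=3/16$. Thus, for each $z$,

$$\int_{3\varepsilon/4}^{3/16}uH_{uu}\,du=\big[uH_u-H\big]_{3\varepsilon/4}^{3/16}=O(\rho).$$

Set $\alpha_P=\int_{3P}T$ and $\alpha'_P=\int_{3P}uH_{uu}$. By Lemma 4.2 and the bounds on the depth, the sets $3P$ have bounded overlap. Hence

$$\sum_P(\alpha_P+\alpha'_P)=O(\rho^2).\tag{10}$$

A smooth convex function $f$ on $[-3,3]^2$ differs on $[-2,2]^2$ from an affine function by at most $C\int_{[-3,3]^2}\operatorname{tr}\nabla^2f$. Indeed, the trace bounds all second derivatives, so two applications of Poincaré's inequality give this bound in $L^1$. The $L^1$ norm of a convex function in turn bounds its absolute value on the smaller square.

Apply this in the coordinates of $P$, whose edges are parallel to $(1,\ell_I')$ and $(0,1)$. Writing $w=w_P$ and $t=t_P$, and using (9), we get

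$$\omega_P\le\frac C{wt}\int_{3P}(w^2T+t^2H_{uu})\le C\Big(\frac wt\,\alpha_P+\frac{\alpha'_P}w\Big).$$

As $w^2\le t$, it follows that

$$(wt\omega_P^2)^{1/3}\le C\big(w^{1/3}\alpha_P^{2/3}+(t/w)^{1/3}(\alpha'_P)^{2/3}\big).$$

There are $O(\log n)$ layers, so Lemma 4.2 gives $\sum_P(w_P+t_P/w_P)=O(\rho\log n)$. Hölder's inequality and (10) complete the proof. ∎

### 4.4. Summation over the Levels

Let $h\in\mathcal H(d,R)$. By (1), a suitable constant multiple $\nu\ge3$ of $N$ satisfies $\int\nu e^{-h}\ge8N$. Put $j^*=\lceil\log\nu\rceil$. For $j=1,\dots,j^*$, apply Lemma 4.1 with

$$K_j=\{h\le j\},\qquad\rho_j=R(R+j),\qquad n_j=\nu e^{R+1-j},\qquad W_j=K_j^+\setminus\bigcup_{i<j}K_i^+.$$

The hypothesis $\nu e^{-h}\le n_j$ on $W_j$ holds because $h\ge-R$ everywhere and $h>j-1$ on $W_j$ for $j\ge2$. Since $q_d(n_j)=O(e^{-j/3}q_d(\nu))$, the total expected cost is $O(q_d(\nu))$.

Outside the sets $K_j^+$ we have $h(x)\ge\max(j^*,|x|/R-R)$. This gives a known upper bound for $\nu e^{-h}$ with integral $O((\log\nu)^d)$, and there we use thinning. Uniting the independent processes and using Section 3.1, we arrive at the main result.

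THEOREM 4.4: Fix $d\ge2$ and $R\ge2$. There is an algorithm which, for every $N\ge2$ and $h\in\mathcal H(d,R)$, outputs $N$ independent points with density exactly proportional to $e^{-h}$, and whose expected number of comparisons is $O(q_d(N))$.

## 5. LOWER BOUNDS

We now allow any *local* oracle. This means that the answer to a query at $x$ is the same for two functions which agree in a neighborhood of $x$. Comparisons, exact values, and the full subdifferential are examples. An algorithm has *error* $\zeta$ if, for every admissible $h$, its output is within total variation distance $\zeta$ of the law of $N$ independent samples.

LEMMA 5.1: Let $h_0,\dots,h_M$ be admissible, where $h_i=h_0$ outside a closed set $S_i$, and let $S_1,\dots,S_M$ be disjoint. Let $\tau_i$ be the total variation distance between the laws of $N$ samples for $h_0$ and for $h_i$. On $h_0$, an algorithm with error $\zeta$ makes at least $\sum_i(\tau_i-2\zeta)$ queries in expectation.

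PROOF: Run the algorithm on $h_0$ and on $h_i$ with the same random numbers. The runs agree unless the first one queries a point of $S_i$. This event therefore has probability at least $\tau_i-2\zeta$. Sum over $i$. ∎

For $d\ge3$, let $h_0$ be 0 on $2B$ and $+\infty$ elsewhere. For large $N$, the ball $2B$ has $M\ge cN^{(d-1)/(d+1)}$ disjoint closed caps $S_i$ which avoid $B$, each containing the fraction $2/N$ of its volume. Let $h_i$ be obtained by cutting off the $i$th cap from the domain, keeping the domain closed. Then $\tau_i\ge1-e^{-2}>3/4$, and Lemma 5.1 with $\zeta=1/4$ gives the bound $M/4$.

For $d=2$ caps give only $N^{1/3}$, so we use smooth perturbations. Fix a smooth nonzero function with values in $[0,1]$ and support in the interior of the standard cube. A *bump of height $\delta\le1$* on a box $S_i$ is $\delta$ times the affine copy of this function on $S_i$.

Suppose that $h_0$ varies by $O(1)$ on $S_i$, and that $S_i$ has probability $p\le1/2$. Adding the bump lowers this probability to some $p'$ with

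$$p-p'\ge cp\delta.\tag{11}$$

Chebyshev's inequality for the number of points in $S_i$ now shows that $\tau_i\ge3/4$ as soon as $Np\delta^2$ exceeds a suitable constant.

Put $L=\log N$ and

$$h_0(x)=-L^{-1}\log v(x),\qquad v(x)=1-|x|^2/4,$$

for $|x|<2$, with $h_0=+\infty$ elsewhere. Then

$$\nabla^2h_0=\frac1L\Big(\frac{\mathrm{Id}}{2v}+\frac{xx^{\mathsf T}}{4v^2}\Big).$$

For each power of two $t\in[N^{-1/3},1/4]$, consider the annulus $t<2-|x|<2t$. On these annuli the probability density lies between two positive constants. For small $\sigma$, the annulus contains at least $c\sigma^{-2}t^{-1/2}$ disjoint closed rectangles with radial side $\sigma t$ and tangential side $\sigma\sqrt t$. To see this, place their centers on circles spaced $C\sigma t$ apart, at distances $C\sigma\sqrt t$ along each circle.

Let $(y_1,y_2)$ be the components of a vector along the radial and tangential axes of such a rectangle. On the rectangle $v$ has order $t$, the radial component of $x$ exceeds 1, and its tangential component is at most $\sqrt t$ in absolute value. Consequently

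$$y^{\mathsf T}\nabla^2h_0\,y\ge\frac cL\Big(\frac{y_1^2}{t^2}+\frac{y_2^2}t\Big).$$

The Hessian form of a bump of height $\delta$ is bounded in absolute value by $C\delta\sigma^{-2}(y_1^2/t^2+y_2^2/t)$. Adding a bump of height $\delta=c\sigma^2/L$ therefore preserves convexity, and the resulting function lies in $\mathcal H(2,R)$.

The rectangle has probability of order $\sigma^2t^{3/2}$. Thus $Np\delta^2$ is large enough if

$$\sigma^2=C\,(L^2/N)^{1/3}\,t^{-1/2}.$$

This value tends to 0 uniformly in our range of $t$. Each annulus then contains at least $c(N/L^2)^{1/3}$ rectangles, and there are at least $cL$ annuli. Hence $M\ge c(NL)^{1/3}$. Together with the case $d\ge3$, this proves:

THEOREM 5.2: Fix $d\ge2$ and $R\ge2$. For all sufficiently large $N$, every algorithm with a local oracle and error at most $1/4$ on $\mathcal H(d,R)$ makes at least $c\,q_d(N)$ queries in expectation for some $h\in\mathcal H(d,R)$. The order in Theorem 4.4 is therefore optimal.

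Both examples are singular at the boundary of their domain. Without this effect the problem is easier.

THEOREM 5.3: Consider exact sampling on $[-1,1]^d$ from the density proportional to $e^{-h}$, where $h:[-2,2]^d\to[0,1]$ is convex. With comparisons or any stronger local oracle, the optimal worst-case expected cost of $N$ samples has order $N^{d/(d+4)}$ for $d=2,3$. For $d\ge4$ it is $\Omega(N^{1-2/d})$ and $O(N^{1-2/d+\eta})$ for every $\eta>0$.

PROOF: The upper bounds follow from Theorem 3.2. For the lower bounds take $h_0=|x|^2/(8d)$, and add bumps of height $\delta=c\sigma^2$ on disjoint cubes of side $\sigma$, whose number has order $\sigma^{-d}$. With $\sigma=CN^{-1/(d+4)}$ we have $\tau_i\ge3/4$, and Lemma 5.1 gives $cN^{d/(d+4)}$.

With $\sigma=N^{-1/d}$, the probability $p$ has order $1/N$. The event that no point falls in $S_i$ shows, by (11), that

$$\tau_i\ge(1-p')^N-(1-p)^N\ge c\delta.$$

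Lemma 5.1 with $\zeta=0$ now gives $cN^{1-2/d}$. ∎

## 6. CONCLUDING REMARKS

The number $N$ need not be known in advance. Running the algorithm independently with $N=2,4,8,\dots$ produces an infinite sequence of independent samples whose first $N$ terms cost $O(q_d(N))$ comparisons in expectation. If $h\in\mathcal H(d,R)$ is the value function of a linear program with $d$ parameters in the right-hand side, each comparison is a single feasibility test, and the set of feasible parameters need not be described beforehand.

Our results concern the number of evaluations in fixed dimension. We have not optimized the constants or bounded the arithmetic work, and the maximization over all conceivable nodes is not practical as it stands. It would be useful to attain the order (2) with $O(N)$ arithmetic operations. The dependence on $d$ also remains open, as does the question whether $\eta$ can be removed from Theorem 5.3.
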